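\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The sharp bound $8\pi/3$ for the range of a 1-link-2-muscle system with half-angle routing points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest range of point-to-point positioning in the model of Kosugi, Kino, Goto and Matsutani, in which a link is pulled by two muscles whose routing points turn through half of the joint angle. The joint angle is any real number, collisions are ignored, and no muscle segment ever has zero length. For every placement of the attachment points, and for every control with tensions bounded above and away from zero, the range is shorter than $8\pi/3$. This constant is sharp. Explicit arrangements come arbitrarily close to it with constant feed-forward tensions, and the link converges from rest at any point of the range, for any positive inertia and viscosity. Under the sign restrictions of the original model, the sharp constant is $2\pi$. The original stability condition covers intervals shorter than $\pi$.
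\end{abstract}

\tableofcontents

\section{Introduction}

A limb driven by muscles can be positioned without sensors. One applies constant tensions that balance at the desired posture, and the limb settles there if the muscles are suitably arranged. For a designer, the first question about such a joint is how large a range of motion it can have.

Kino et al.\ \cite{KKMTN13} examined this feed-forward control numerically for an arm with two links and six straight muscles, and a sufficient condition for convergence was proved in \cite{KOMT17}. In 2019, Kosugi, Kino, Goto and Matsutani \cite{KKGM} introduced a finger model whose muscles bend at moving routing points, and they built it with gears and wires. They proved local asymptotic stability at targets where the balancing tensions are positive and the lengths of all four muscle segments have positive second derivatives. The targets covered by their theorem fill an interval shorter than $\pi$. For later stability conditions for systems with several joints, see \cite{OKTK23,KFTOK25}. Muralidharan and Wenger \cite{MW21} design two other kinds of cable-driven joints for a prescribed workspace and stiffness. We know of no earlier determination of the largest range for the system with routing points.

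We recall the model of \cite{KKGM}. A link turns through an angle $\theta$ about a joint on a fixed base. Muscle $i$ ($i=1,2$) runs straight from the base to a routing point, and then straight to the link. The routing point is at distance $\ell_i$ from the joint and turns through $\theta/2$. The length of Muscle $i$ is $q_i=q_{i1}+q_{i2}$, where
\begin{align*}
q_{i1}(\theta)&=\left\{\left(L_0-b_i+(-1)^i\ell_i\sin\frac\theta2\right)^2+\left(d_i-\ell_i\cos\frac\theta2\right)^2\right\}^{1/2},\\
q_{i2}(\theta)&=\left\{\left(r_i+(-1)^i\ell_i\sin\frac\theta2\right)^2+\left(s_i-\ell_i\cos\frac\theta2\right)^2\right\}^{1/2}.
\end{align*}
Here, $L_0-b_i$ and $r_i$ locate the attachment points along the base and the link, and $d_i$ and $s_i$ are their lateral offsets. With moment of inertia $I>0$, viscosity $\mu>0$ and tensions $F=(F_1,F_2)$, the motion obeys
\begin{equation}\label{meq}
I\ddot\theta+\mu\dot\theta+F_1q_1'(\theta)+F_2q_2'(\theta)=0,\quad t>0.
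\end{equation}
The feed-forward control for a target $\theta_d$ is the constant input
\begin{equation}\label{ff}
F\equiv k\bigl(q_2'(\theta_d),\,-q_1'(\theta_d)\bigr),\quad k>0.
\end{equation}
In \cite{KKGM}, the angle is confined to an interval $(-\theta_0,\pi)$. Since the range is our unknown, we let $\theta\in\RR$. The mechanism has period $4\pi$, and \eqref{meq} does not model collisions between its parts.

Our aim is to find the longest interval within which the link can be moved from any angle to any other. The suprema of the length are as follows (Remark \ref{rem:old} and Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{|l|c|}\hline
Muscular arrangement & Range\\ \hline
Two straight muscles & at most $\pi$\\
Routing points, positive coordinates as in \cite{KKGM} & $2\pi$\\
Routing points, arbitrary attachment points & $8\pi/3$\\ \hline
\end{tabular}
\end{center}
In the last two rows, the supremum is not attained. It is the same for the control \eqref{ff} as for arbitrary controls with tensions bounded above and away from zero, so feedback cannot increase it. A full turn is impossible with positive coordinates, while negative $s_1$ and $s_2$ suffice to approach $480^\circ$.

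The upper bound comes from a fact in plane geometry: on a circle, the sum of the distances to two points off the circle has a critical point in every open arc of angle $4\pi/3$. Finding such critical points is the subject of Alhazen's mirror problem. We use its classical quartic equation in the form given by Fujimura et al.\ \cite{FHMV}. We also use averaging over equally spaced points, a standard way to bound gaps between zeros of trigonometric polynomials with mean zero; see \cite{B84,KO} for that problem. These tools suffice when both points are inside the circle. Otherwise, a root of the quartic need not be a critical point, and a further argument is required. For the construction, we compare the logarithmic derivatives of the two moment arms, so the individual segment lengths need not be convex.

Section \ref{sec:pre} collects standard facts on damped motion. We state the theorem in Section \ref{sec:range} and prove it in Section \ref{sec:proof}. Section \ref{sec:num} gives an arrangement with a range of $420^\circ$.

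\section{Preliminaries}\label{sec:pre}

For constant tensions, \eqref{meq} takes the form
\begin{equation}\label{peq}
I\ddot\theta+\mu\dot\theta+P'(\theta)=0
\end{equation}
with the potential $P=F_1q_1+F_2q_2$. The energy $I\dot\theta^2/2+P(\theta)$ has time derivative $-\mu\dot\theta^2$. LaSalle's invariance principle therefore reads as follows.

\begin{prop}[\cite{L60}]\label{prop:lasalle}
Let $P$ be smooth and $I,\mu>0$. If a solution $(\theta,\dot\theta)$ of \eqref{peq} is bounded for $t\ge0$, then each of its limit points as $t\to\infty$ has the form $(\theta_*,0)$ with $P'(\theta_*)=0$. A strict local minimum of $P$ that is an isolated critical point is an asymptotically stable equilibrium.
\end{prop}

A link with small viscosity may overshoot the intended range. The next proposition allows for this.

\begin{prop}\label{prop:well}
Let $P$ be smooth and $4\pi$-periodic. Suppose that $\theta_d$ is the only critical point of $P$ in an interval $(\theta_M-4\pi,\theta_M)$, and that $P''(\theta_d)>0$. Then, for all $I,\mu>0$, the equilibrium $(\theta_d,0)$ of \eqref{peq} is locally exponentially stable, and it attracts every solution that starts from rest in this interval.
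\end{prop}

\begin{proof}
The roots of $I\xi^2+\mu\xi+P''(\theta_d)$ have negative real parts, which gives the first assertion. On the interval, $P$ decreases strictly up to $\theta_d$ and then increases strictly. Hence $P(\theta(0))<P(\theta_M)=P(\theta_M-4\pi)$. Since the energy does not increase, $\theta(t)$ stays in a compact subinterval and $\dot\theta$ is bounded. Proposition \ref{prop:lasalle} gives the convergence.
\end{proof}

\section{Range of a 1-link-2-muscle system with routing points}\label{sec:range}

We encode the attachment points by the complex numbers
\begin{equation}\label{zdef}
\begin{aligned}
z_{11}&=\frac{d_1+\ii(L_0-b_1)}{\ell_1},&\qquad z_{12}&=\frac{s_1+\ii r_1}{\ell_1},\\
z_{21}&=\frac{d_2-\ii(L_0-b_2)}{\ell_2},& z_{22}&=\frac{s_2-\ii r_2}{\ell_2}.
\end{aligned}
\end{equation}
Then $q_{ij}(\theta)=\ell_i|e^{\ii\theta/2}-z_{ij}|$. An \emph{arrangement} is a choice of $\ell_i>0$ and $z_{ij}\in\CC$ such that
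\begin{equation}\label{nondeg}
|z_{ij}|\ne1\quad\mbox{for }i,j=1,2.
\end{equation}
This is assumption (3.4) of \cite{KKGM}, and it says that no segment ever has zero length. We call the arrangement \emph{positive} if $L_0-b_i,d_i,r_i,s_i>0$ for $i=1,2$, as is also assumed there.

For $z=\rho e^{\ii\beta}$, we set $u(\psi;z):=1-ze^{-\ii\psi}$ and
\begin{equation}\label{hdef}
h(\psi;z):=\frac{d}{d\psi}|e^{\ii\psi}-z|=\frac{\im u(\psi;z)}{|u(\psi;z)|}
=\frac{\rho\sin(\psi-\beta)}{\sqrt{1+\rho^2-2\rho\cos(\psi-\beta)}}.
\end{equation}
Thus $|h|\le1$, and
\begin{equation}\label{qprime}
q_i'(\theta)=\frac{\ell_i}{2}\bigl(h(\theta/2;z_{i1})+h(\theta/2;z_{i2})\bigr).
\end{equation}

We first observe that local stability alone puts no limit on the range.

\begin{prop}\label{prop:local}
There is a (non-positive) arrangement in which every $\theta_d\in\RR$ is an asymptotically stable equilibrium of \eqref{meq} for suitable constants $F_1,F_2>0$.
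\end{prop}

\begin{proof}
Take $\ell_1=\ell_2=1$, $z_{21}=2\ep+\ii\sqrt\ep$, $z_{22}=\overline{z_{21}}$ and $z_{1j}=-z_{2j}$. With $c=\cos(\theta/2)$, we have $q_2=\Gamma(c)$ and $q_1=\Gamma(-c)$, where
\[
\Gamma(c)^2=2S+2\sqrt{S^2-4\ep(1-c^2)},\qquad S=1+\ep+4\ep^2-4\ep c.
\]
The function $\Gamma$ is analytic in $(\ep,c)$ near $\{0\}\times[-1,1]$, and $\Gamma=2+\ep(c^2-4c)+O(\ep^2)$. Hence $\Gamma'<0<\Gamma''$ on $[-1,1]$ for small $\ep>0$. Put $c_d=\cos(\theta_d/2)$, $F_1=-\Gamma'(c_d)$ and $F_2=-\Gamma'(-c_d)$. Then $P$ is a strictly convex function of $c$ whose derivative vanishes at $c_d$. As a function of $\theta$, it has a strict minimum and an isolated critical point at $\theta_d$, so Proposition \ref{prop:lasalle} applies.
\end{proof}

In this example, no tensions can move a link that rests at $\theta=0$. We therefore define the range by point-to-point motion.

\begin{dfn}
Let $R\subset\RR$ be an interval with more than one point.
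\begin{itemize}
\item $R$ is a \emph{controllable range} (for given $I,\mu>0$) if, for all $\theta_s,\theta_d\in R$, there is a measurable input $F(t)$ with values in a compact subset of $(0,\infty)^2$ such that the solution of \eqref{meq} starting from rest at $\theta_s$ satisfies $\theta(t)\to\theta_d$.
\item $R$ is a \emph{feed-forward range} if the following holds for all $\theta_d\in R$ and all $k,I,\mu>0$. The tensions \eqref{ff} are positive, and under them $(\theta_d,0)$ is locally exponentially stable and attracts every solution starting from rest in $R$.
\end{itemize}
\end{dfn}

Every feed-forward range is a controllable range. The first notion includes feedback laws, since such a law produces an input $F(t)$ along each motion.

\begin{prop}\label{prop:nec}
On a controllable range, $q_1'q_2'<0$.
\end{prop}

\begin{rem}\label{rem:old}
The proof applies to any smooth muscle lengths. A straight muscle has length $|p-\tilde pe^{\ii\theta}|$, whose derivative vanishes at points spaced by $\pi$. Hence two straight muscles give a range of at most $\pi$.

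In \cite[Theorem 3.3]{KKGM}, we read the union of the sets $\Theta_{ij}$ as an intersection, as its proof requires. By (3.7) and (4.5) of that paper, and in its notation, the targets satisfy $\pi-2\al_{21}<\theta_d<2\pi-2\al_{21}-2\gamma$ with $\gamma=\gamma_3$ or $\gamma_4$. Since $\gamma>0$, this interval is shorter than $\pi$.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $\theta_*\in R$. If $q_1'(\theta_*)=q_2'(\theta_*)=0$, then by uniqueness the solution starting from rest at $\theta_*$ is constant for every bounded input. This contradicts the definition.

Suppose that $q_1'(\theta_*)q_2'(\theta_*)\ge0$ and that the factors do not both vanish. Take an input for which $\theta(t)\to\theta_*$. Since its values lie in a compact subset of $(0,\infty)^2$, the quantity
\[
\frac{d}{dt}(I\dot\theta+\mu\theta)=-F_1q_1'(\theta)-F_2q_2'(\theta)
\]
has a fixed sign and is bounded away from zero for almost all large $t$. Hence $\dot\theta\to\infty$ or $\dot\theta\to-\infty$, which is incompatible with $\theta(t)\to\theta_*$.
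\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For arrangements satisfying \eqref{nondeg}, the following hold.
\begin{enumerate}
\item[(i)] Every controllable range has length less than $8\pi/3$.
\item[(ii)] For every $\Theta\in(0,4\pi/3)$, there is an arrangement for which $[-\Theta,\Theta]$ is a feed-forward range. It can be chosen with $L_0-b_i,d_i,r_i>0$ and $s_i<0$.
\item[(iii)] For a positive arrangement, every controllable range has length less than $2\pi$. For every $\Theta\in(0,\pi)$, there is a positive arrangement for which $[-\Theta,\Theta]$ is a feed-forward range.
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The upper bound}

By Proposition \ref{prop:nec}, assertion (i) holds if $q_1'$ has a zero in every open interval of length $8\pi/3$. In view of \eqref{qprime}, this is the content of the following lemma.

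\begin{lem}\label{lem:gap}
Let $z_1,z_2\in\CC$ with $|z_1|,|z_2|\ne1$. Then $h(\cdot\,;z_1)+h(\cdot\,;z_2)$ has a zero in every open interval of length $4\pi/3$.
\end{lem}

\begin{proof}
We write $\sigma=2\pi/3$, $u_j=u(\cdot\,;z_j)$, $h_j=h(\cdot\,;z_j)$ and $c_j=\re u_j/|u_j|$, so that $c_j^2+h_j^2=1$. Suppose that the assertion fails. After a rotation and possibly a reflection, we have
\begin{equation}\label{pos}
h_1+h_2>0\ \mbox{ on }(-\sigma,\sigma),\qquad h_1+h_2\ge0\ \mbox{ at }\pm\sigma.
\end{equation}
By \eqref{hdef}, each $h_j$ vanishes somewhere in $(-\sigma,\sigma)$. Hence neither vanishes identically, that is, $z_1,z_2\neq0$.

\emph{Step 1: the directions of $z_1$ and $z_2$.}
Suppose that one of the $h_j$ has two zeros $\psi$ and $\psi+\pi$ in $[-\sigma,\sigma]$. The other is nonnegative at both points by \eqref{pos}, so it vanishes at both by \eqref{hdef}. At least one of the two points is interior, which contradicts \eqref{pos}. Thus $h_j$ has exactly one zero $\delta_j$ in $[-\sigma,\sigma]$, and consequently $|\delta_j|<\pi/3$. It changes sign there. Since $h_1$ and $h_2$ cannot be negative at the same endpoint, we may relabel so that
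\begin{equation}\label{signs}
h_1(-\sigma)\ge-h_2(-\sigma)>0,\qquad h_2(\sigma)\ge-h_1(\sigma)>0.
\end{equation}
Then $z_1=-\rho_1e^{\ii\delta_1}$ and $z_2=\rho_2e^{\ii\delta_2}$ with $\rho_1,\rho_2>0$.

\emph{Step 2: the signs of $c_1$ and $c_2$.}
By \eqref{pos} and $|h_j|\le1$, we have $h_1,h_2>-1$ on $(-\sigma,\sigma)$. Hence $-1<h_1\le0$ on $[\delta_1,\sigma)$, and $c_1$ has no zero there. Likewise, $c_2$ has no zero on $(-\sigma,\delta_2]$. Since $u_1(\delta_1)=1+\rho_1$ and $u_2(\delta_2)=1-\rho_2$, we obtain
\begin{equation}\label{csigns}
c_1(\sigma)\ge0,\qquad (1-\rho_2)\,c_2(-\sigma)\ge0.
\end{equation}

\emph{Step 3: the case $\rho_2<1$.}
Here $c_2>0$ everywhere. We set
\[
T(\psi):=\im(u_1u_2)=\im\left(z_1z_2e^{-2\ii\psi}-(z_1+z_2)e^{-\ii\psi}\right).
\]
The equation $T=0$ is Alhazen's quartic \cite[(1.4)]{FHMV}. Since $T$ contains only the frequencies $1$ and $2$,
\begin{equation}\label{avg}
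T(-\sigma)+T(0)+T(\sigma)=0.
\end{equation}
On the other hand, $T=|u_1u_2|(h_1c_2+h_2c_1)$.
\begin{itemize}
\item At $-\sigma$, \eqref{signs} gives $h_1\ge|h_2|$, and hence $c_2\ge|c_1|$. Thus $T(-\sigma)\ge0$.
\item At $\sigma$, \eqref{signs} gives $h_2\ge|h_1|$, and hence $c_1\ge|c_2|$ by \eqref{csigns}. Thus $T(\sigma)\ge0$.
\item At $0$, we have $\re u_1=1+\rho_1\cos\delta_1>0$. Therefore both arguments $\gamma_j=\arg u_j(0)$ lie in $(-\pi/2,\pi/2)$. From $\sin\gamma_1+\sin\gamma_2>0$, we get $0<\gamma_1+\gamma_2<\pi$. Thus $T(0)>0$.
\end{itemize}
This contradicts \eqref{avg}.

\emph{Step 4: the case $\rho_2>1$.}
Put $\phi=\sigma+\delta_2\in(\pi/3,\pi)$. By \eqref{csigns}, $\rho_2\cos\phi\ge1$. Hence $\phi<\pi/2$ and $|u_2(-\sigma)|^2\le\rho_2^2-1$, which give
\[
-h_2(-\sigma)>\sin\phi>\frac12.
\]
Moreover, $\sigma-\delta_2=4\pi/3-\phi\in(5\pi/6,\pi)$. Hence $|u_2(\sigma)|>\rho_2$ and
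\[
h_2(\sigma)<\sin(\sigma-\delta_2)<\frac12.
\]
By \eqref{signs}, it follows that $h_1(-\sigma)>1/2$ and $-1/2<h_1(\sigma)<0$. Together with $c_1(\sigma)\ge0$, this means that
\[
\arg u_1(-\sigma)\in(\pi/6,5\pi/6),\qquad \arg u_1(\sigma)\in(-\pi/6,0).
\]
Thus $e^{-\ii\sigma}u_1(-\sigma)$ has positive real part, and $e^{\ii\sigma}u_1(\sigma)$ has negative real part. But these two numbers are $e^{-\ii\sigma}-z_1$ and $e^{\ii\sigma}-z_1$, whose real parts are equal. This contradiction completes the proof.
\end{proof}

\begin{rem}
The lemma depends on the two segments of a muscle carrying the same tension. With weights $w_1,w_2>0$, we can let $z_1\to1$ and $z_2\to\infty$ so that $w_1h_1+w_2h_2$ tends, locally uniformly on $(0,2\pi)$, to
\[
\sqrt2\cos\frac\psi2-(1-\ep)\sin\psi-\frac12\cos\psi
=(1-\cos y)(1+2\cos y-\sin y)+\ep\sin\psi,
\]
where $y=\psi/2-\pi/4$. The product on the right is positive on $(0,3\pi/2)$ except at $\psi=\pi/2$. For small $\ep>0$, the limit is therefore positive on any given compact subinterval of $(0,3\pi/2)$. Hence the weighted version of the lemma is false.
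\end{rem}

\subsection{Arrangements that approach the bound}

We fix $\al\in(\pi/2,2\pi/3)$ and $D>0$ such that $\kappa:=2/D$ satisfies
\begin{equation}\label{Dcond}
\kappa<\cot\al+\cot2\al\quad\mbox{and}\quad \kappa\le2\cot\frac\al2-1.
\end{equation}
Both right-hand sides are positive, so every large $D$ is allowed. The second inequality implies $\kappa<1$. For $0<\eta<1$, we take $\ell_1=\ell_2=\ell$ and
\begin{equation}\label{design}
z_{21}=(1+\ii D)e^{-\ii\al},\qquad z_{22}=(1-\eta)e^{-\ii\al},\qquad z_{1j}=\overline{z_{2j}}.
\end{equation}
Thus $z_{22}$ is close to a point of the unit circle, and $z_{21}$ lies on the tangent at that point. By \eqref{zdef}, the physical parameters are
\begin{equation}\label{params}
\begin{aligned}
L_0-b_i&=\ell(\sin\al-D\cos\al)>0,&\qquad r_i&=(1-\eta)\ell\sin\al>0,\\
d_i&=\ell(\cos\al+D\sin\al)>0,& s_i&=(1-\eta)\ell\cos\al<0.
\end{aligned}
\end{equation}
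Since $\al$ can be arbitrarily close to $2\pi/3$, assertion (ii) follows from the next proposition.

\begin{prop}\label{prop:design}
Assume \eqref{Dcond}, and let $0<\Theta<2\al$. For all sufficiently small $\eta>0$, the interval $[-\Theta,\Theta]$ is a feed-forward range of \eqref{design}.
\end{prop}

We use the variable $x=(2\al+\theta)/4$ and the $\pi$-periodic function
\[
U_\eta(x):=h(2x;1-\eta)+h(2x;1+\ii D).
\]
The interval $|\theta|<2\al$ becomes $0<x<\al$. By \eqref{qprime} and $q_1(\theta)=q_2(-\theta)$,
\begin{equation}\label{qU}
q_2'(\theta)=\frac\ell2U_\eta(x),\qquad q_1'(\theta)=-\frac\ell2U_\eta(\al-x).
\end{equation}
As $\eta\to0$, $U_\eta$ converges to $U:=U_0$ in $C^1$ on compact subsets of $(0,\pi)$.

Let us compute $U$ on $(0,\pi)$. First, $h(2x;1)=\cos x$. Next, we write
\[
Z(x):=De^{\ii x}-2\sin x=f(x)e^{\ii\om(x)},\qquad f>0,\quad 0<\om<\pi.
\]
Then
\begin{equation}\label{omega}
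\cot\om=\cot x-\kappa,
\end{equation}
so that $\om>x$ and $\om'>0$. Since $u(2x;1+\ii D)=-\ii e^{-\ii x}\overline{Z(x)}$, \eqref{hdef} gives $h(2x;1+\ii D)=f'/2=-\cos(x+\om)$. Therefore
\begin{equation}\label{Uform}
U=\cos x+\frac{f'}{2}=\cos x-\cos(x+\om)=2\sin\left(x+\frac\om2\right)\sin\frac\om2.
\end{equation}
In particular, $U(0+)=0$ and $U(\pi-)=-2$.

The only zero $x_*$ of $U$ in $(0,\pi)$ is determined by $2x_*+\om(x_*)=2\pi$, and $U>0$ on $(0,x_*)$. From $x<\om<\pi$, we have $\pi/2<x_*<2\pi/3$. By \eqref{omega}, $\cot x_*+\cot2x_*=\kappa$. The function $\cot x+\cot 2x$ decreases on $(\pi/2,2\pi/3)$, so \eqref{Dcond} yields $\al<x_*$. Finally, for $\pi/2\le x<\pi$ we have $\pi<x+\om<2\pi$, and hence
\begin{equation}\label{Udec}
U'=-\sin x+(1+\om')\sin(x+\om)<0\quad\mbox{on }[\pi/2,\pi).
\end{equation}

The following lemma shows that the balancing ratio of the tensions is monotone in the target.

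\begin{lem}\label{lem:ratio}
The function $U(x)/U(\al-x)$ has a positive derivative on $(0,\al)$ and maps this interval onto $(0,\infty)$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{left}
\frac{U'(x)}{U(x)}>\cot x\quad\mbox{for }0<x\le\frac\al2.
\end{equation}
By \eqref{Uform} and \eqref{omega},
\[
\frac{U}{\sin x}=(\cot\om+\kappa)(1-\cos\om)+\sin\om
=2\sin\om-\tan\frac\om2+\kappa(1-\cos\om).
\]
The derivative of the right-hand side with respect to $\om$ is $A-(1+\cos\om)^{-1}$, where $A:=2\cos\om+\kappa\sin\om$. For $x\le\al/2$, \eqref{Dcond} gives $\cot x\ge(1+\kappa)/2$, and thus $\cot\om\ge(1-\kappa)/2>0$. It follows that $A\ge\sin\om$ and $A>\cos\om>0$. Hence
\[
A(1+\cos\om)>\sin^2\om+\cos^2\om=1.
\]
Since $\om'>0$, we conclude that $(U/\sin x)'>0$, which is \eqref{left}.

We next show that
\begin{equation}\label{right}
\frac{U'(x)}{U(x)}\ge-\cot(x_*-x)\quad\mbox{for }\frac\al2\le x<x_*.
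\end{equation}
Since $Z''=-Z$ and $f^2\om'=\im(\overline ZZ')=D^2$, we have $f''+f=f\om'^2=D^4f^{-3}$. Therefore
\[
U''+U=-\frac32D^4f^{-4}f'=3D^4f^{-4}\cos(x+\om).
\]
This is negative on $[\al/2,x_*]$, because $\pi/2<2x<x+\om\le2\pi-x_*<3\pi/2$ there. The function
\[
W(x):=U'(x)\sin(x_*-x)+U(x)\cos(x_*-x)
\]
satisfies $W(x_*)=0$ and $W'=(U''+U)\sin(x_*-x)\le0$ on $[\al/2,x_*]$. Hence $W\ge0$ on this interval, which is \eqref{right}.

For $0<x\le\al/2$, the two estimates and $\al<x_*$ give
\[
\frac{d}{dx}\log\frac{U(x)}{U(\al-x)}=\frac{U'(x)}{U(x)}+\frac{U'(\al-x)}{U(\al-x)}>\cot x-\cot(x+x_*-\al)>0.
\]
The middle expression is unchanged when $x$ is replaced by $\al-x$, so it is positive on all of $(0,\al)$. Surjectivity follows from $U(0+)=0$ and $U(\al)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
The interval $[-\Theta,\Theta]$ corresponds to a compact interval $X\subset(0,\al)$. By \eqref{qU} and the convergence $U_\eta\to U$, there is a compact interval $\Lambda\subset(0,\infty)$ with the following property. For all small $\eta$ and all $\theta_d\in[-\Theta,\Theta]$, the tensions \eqref{ff} are positive and $\lambda:=F_1/F_2\in\Lambda$. The derivative $P'(\theta)$ is a positive multiple of the $\pi$-periodic function
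\[
H_{\eta,\lambda}(x):=U_\eta(x)-\lambda U_\eta(\al-x).
\]
We locate its zeros in one period, uniformly in $\lambda\in\Lambda$.

We begin near $x=0$ and $x=\al$, where the limit function jumps. Since $|h|\le1$, we have $U_\eta(x)\le1+h(2x;1+\ii D)$. This bound does not depend on $\eta$, and it tends to $0$ as $x\to0$. On the other hand, $U_\eta\to U$ uniformly near $\al$, and $U(\al)>0$. Hence we can fix a small $\delta>0$, with $X\subset(\delta,\al-\delta)$, such that
\begin{equation}\label{corner}
H_{\eta,\lambda}<0\ \mbox{ on }[-\delta,\delta],\qquad H_{\eta,\lambda}>0\ \mbox{ on }[\al-\delta,\al+\delta]
\end{equation}
for all small $\eta>0$ and all $\lambda\in\Lambda$. On the two remaining intervals, $H_{\eta,\lambda}\to H_{0,\lambda}$ in $C^1$, uniformly in $\lambda\in\Lambda$.

On $[\delta,\al-\delta]$, Lemma \ref{lem:ratio} shows that $H_{0,\lambda}'>0$ at every zero of $H_{0,\lambda}$. Thus the continuous function $\max\{|H_{0,\lambda}|,H_{0,\lambda}'\}$ has a positive minimum on $[\delta,\al-\delta]\times\Lambda$. For small $\eta$, it follows that $H_{\eta,\lambda}'>0$ at every zero of $H_{\eta,\lambda}$ in this interval, so there is at most one zero. For the tensions \eqref{ff}, the point corresponding to $\theta_d$ is such a zero.

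On $[\al+\delta,\pi-\delta]$, both $x$ and $\pi+\al-x$ belong to $(\pi/2,\pi)$. By periodicity and \eqref{Udec},
\[
H_{0,\lambda}'(x)=U'(x)+\lambda U'(\pi+\al-x)<0.
\]
Hence $H_{\eta,\lambda}$ is strictly decreasing there for small $\eta$. By \eqref{corner}, it has exactly one zero there.

We have shown that $P$ has exactly two critical points modulo $4\pi$. They are $\theta_d$, where $P''>0$, and a point $\theta_M\in(2\al,4\pi-2\al)$. Since $[-\Theta,\Theta]\subset(\theta_M-4\pi,\theta_M)$, Proposition \ref{prop:well} completes the proof.
\end{proof}

\subsection{Positive arrangements}

It remains to prove (iii). In a positive arrangement, $\re z_{ij}>0$ for all $i,j$. Since
\[
h(\pm\pi/2;z)=\pm\frac{\re z}{|z\mp\ii|},
\]
we have $q_1'q_2'>0$ near every odd multiple of $\pi$. By Proposition \ref{prop:nec}, a controllable range avoids a neighborhood of each such point. Hence it is shorter than $2\pi$.

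Conversely, let $\Theta<\pi$ and choose $\beta\in(\Theta/2,\pi/2)$. For $0<\eta<1$, the arrangement
\[
\ell_1=\ell_2=2,\qquad z_{11}=\eta^{-1}e^{\ii\beta},\qquad z_{12}=\eta e^{\ii\beta},\qquad z_{2j}=\overline{z_{1j}}
\]
is positive. By \eqref{hdef} and \eqref{qprime}, we have $q_1'\to\sin(\theta/2-\beta)$ and $q_2'\to\sin(\theta/2+\beta)$ in $C^1(\RR)$ as $\eta\to0$. Hence, for small $\eta$, the tensions \eqref{ff} are positive whenever $|\theta_d|\le\Theta$. Moreover,
\[
\frac{P'(\theta)}{k}=q_2'(\theta_d)q_1'(\theta)-q_1'(\theta_d)q_2'(\theta)\ \longrightarrow\ \sin2\beta\,\sin\frac{\theta-\theta_d}{2}
\]
in $C^1(\RR)$, uniformly in $\theta_d$. The zeros of the limit are simple. For small $\eta$, it follows that $P$ has exactly two critical points modulo $4\pi$. They are $\theta_d$, where $P''>0$, and $\theta_M=\theta_d+2\pi+o(1)$. Since $\Theta<\pi$, we have $[-\Theta,\Theta]\subset(\theta_M-4\pi,\theta_M)$, and Proposition \ref{prop:well} applies. This finishes the proof of Theorem \ref{thm:main}. \qed

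\section{A numerical example}\label{sec:num}

A range of more than one turn does not require distant attachment points.

\begin{example}
Let $\ell=25$, $D=4$ and $\tan(\al/2)=4/3$, so that $\cos\al=-7/25$ and $\sin\al=24/25$. Then $7\pi/12<\al<2\pi/3$. Condition \eqref{Dcond} holds, because
\[
\kappa=\frac12,\qquad \cot\al+\cot2\al=\frac{143}{112},\qquad 2\cot\frac\al2-1=\frac12.
\]
By \eqref{params}, the parameters are
\[
\ell_i=25,\quad L_0-b_i=52,\quad d_i=89,\quad r_i=24(1-\eta),\quad s_i=-7(1-\eta).
\]
By Proposition \ref{prop:design}, $[-7\pi/6,7\pi/6]$ is a feed-forward range for every sufficiently small $\eta>0$. Its length is $420^\circ$. All attachment points are within $\sqrt{17}\,\ell$ of the joint, compared with $4\ell$ in \cite[Example 4.3]{KKGM}.
\end{example}

The table gives rounded values of the balancing ratio $U(x)/U(\al-x)$ for this example in the limit $\eta\to0$. They are evaluated from \eqref{omega} and \eqref{Uform}. Replacing $\theta_d$ by $-\theta_d$ inverts the ratio.
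\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\theta_d$ & $0$ & $\pi/4$ & $\pi/2$ & $3\pi/4$ & $\pi$\\ \hline
$F_1/F_2$ & $1$ & $1.5$ & $2.4$ & $4.8$ & $19$\\ \hline
\end{tabular}
\end{center}

Finally, the control has a closed form in the extremal limit. Let $\eta\to0$, then $D\to\infty$, and then $\al\to2\pi/3$. By \eqref{omega} and \eqref{Uform}, $U$ tends to $2\sin(3x/2)\sin(x/2)$, and the ratio of the tensions \eqref{ff} tends to
\[
\frac{F_1}{F_2}=\frac{\sin(\pi/6+\theta_d/8)}{\sin(\pi/6-\theta_d/8)},\qquad |\theta_d|<\frac{4\pi}{3}.
\]
In this limit, both moment arms vanish at the ends of the range, so little torque is available there. We have not tested these arrangements on a device.

\begin{thebibliography}{99}

\bibitem{B84} A. G. Babenko, An extremal problem for polynomials, Math. Notes, vol. 35 (1984), 181--186.

\bibitem{FHMV} M. Fujimura, P. Hariri, M. Mocanu and M. Vuorinen, The Ptolemy--Alhazen problem and spherical mirror reflection, arXiv:1706.06924.

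\bibitem{KKMTN13} H. Kino, S. Kikuchi, Y. Matsutani, K. Tahara and T. Nishiyama, Numerical analysis of feedforward position control for non-pulley musculoskeletal system: a case study of muscular arrangements of a two-link planar system with six muscles, Advanced Robotics, vol. 27 no. 16 (2013), 1235--1248.

\bibitem{KOMT17} H. Kino, H. Ochi, Y. Matsutani and K. Tahara, Sensorless point-to-point control for a musculoskeletal tendon-driven manipulator: analysis of a two-DOF planar system with six tendons, Advanced Robotics, vol. 31 no. 16 (2017), 851--864.

\bibitem{KFTOK25} K. Komada, K. Fujibe, K. Tsuda, H. Ochi and H. Kino, Stability conditions of feedforward control for a musculoskeletal system with muscles whose lengths depend on multiple joint angles, J. Robotics and Mechatronics, vol. 37 no. 4 (2025), 883--894.

\bibitem{KKGM} T. Kosugi, H. Kino, M. Goto and Y. Matsutani, Stability conditions of an ODE arising in human motion and its numerical simulation, arXiv:1904.12394 (2019).

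\bibitem{KO} G. Kozma and F. Oravecz, On the gaps between zeros of trigonometric polynomials, arXiv:math/0601021.

\bibitem{L60} J. P. LaSalle, Some extensions of Liapunov's second method, IRE Trans. Circuit Theory, vol. 7 (1960), 520--527.

\bibitem{MW21} V. Muralidharan and P. Wenger, Optimal design and comparative study of two antagonistically actuated tensegrity joints, Mechanism and Machine Theory, vol. 159 (2021), 104249.

\bibitem{OKTK23} H. Ochi, K. Komada, K. Tahara and H. Kino, Convergent conditions of feedforward control for musculoskeletal systems with multi 1-DOF joints driven by monoarticular and biarticular muscles, J. Robotics and Mechatronics, vol. 35 no. 3 (2023), 751--761.

\end{thebibliography}

\end{document}
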